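# Tree Certificates with Feedback: An Algebraic Approach to Degree-Constrained Steiner Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the tree certificates introduced by Bentert et al. for multilinear detection in arithmetic circuits. A certificate with $k$ leaves may contain any number of gates, all distinct, yet it can be found in time exponential only in $k$. We ask whether this remains true when the circuit has directed cycles. We show that a certificate with *at most* $k$ leaves can be found in every such circuit in randomized $O^*(2^k)$ time and polynomial space. Detecting one with *exactly* $k$ leaves is NP-complete for $k=2$, but the same bounds hold for it when the cycles of the circuit are reversible.

We then apply our tools to undirected graphs. Given $k$ terminals and an arbitrary set of permitted degrees at each vertex, we find a minimum-weight tree that contains the terminals, has no other leaves, and respects the degrees. The algorithm is randomized. For polynomially bounded nonnegative integer weights, it takes $O^*(2^k)$ time and polynomial space. This matches the best known dependence on $k$ for Steiner trees without degree constraints.

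## 1 Introduction

Inspection planning asks for a cheap route from which a robot observes many points of interest. Bentert et al. [1] solve its combinatorial model, Graph Inspection, by detecting multilinear monomials in arithmetic circuits. To repair an argument of Koutis and Williams [15], they introduce *tree certificates*, which are derivations of a multilinear monomial that use no gate twice. They prove that the fingerprint polynomial of a scalar-free circuit has a multilinear monomial of coefficient one exactly when a tree certificate exists.

This has a useful consequence. The running time of the sieve is exponential only in the number of leaves, so the distinctness of all other gates comes at no cost. One would like to exploit this to find large trees in graphs, such as a branching inspection cable whose junctions have limited fan-out. However, a graph with cycles gives a circuit with cycles. Unrolling that circuit into layers creates many copies of each vertex, and distinct gates then no longer represent distinct vertices.

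We therefore ask: *can tree certificates still be found when the circuit has feedback?*

**Tree Certificates with Feedback.** The characterization in [1] does not survive cycles. Consider an addition gate $r$ that receives $x$ and the product of $r$ with $y$. Unrolling gives $x+xy+xy^2+\cdots$. The monomial $xy$ has coefficient one, although its derivation uses $r$ twice.

In Section 3 we show that, in characteristic two, multiplication by one Jacobian determinant removes all repeated gates. The remaining terms are tree certificates accompanied by disjoint components that contain cycles. These components cause no harm if we want *at most* $k$ leaves. They do if we want *exactly* $k$ leaves, and that problem is NP-complete already for $k=2$. If every cycle can be traversed backwards, however, the components that carry variables cancel in pairs. We call such circuits *reversible*, and they include all acyclic circuits. Section 4 gives randomized $O^*(2^k)$-time, polynomial-space algorithms for the two tractable cases.

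**Degree Constraints.** Our main application concerns undirected graphs in which each vertex charges a penalty depending on its degree in the solution. We seek a minimum-weight tree that contains $k$ given terminals, has no other leaves, and stays within a penalty budget. The penalties can express degree bounds, arbitrary sets of permitted degrees, a limit on the number of branching vertices, or a limit on the number of leaves.

The additional difficulty is that a vertex is represented by many gates, of which at most one may be used. In Section 5 we choose coefficients for which any two uses of a vertex multiply to zero. In Section 6 we obtain a randomized algorithm with running time $2^k(NM)^{O(1)}$ and space $N^{O(1)}$. Here $N$ is the input length, and $M$ bounds the integer weights and the budget.

The same bounds hold for a tree version of Graph Inspection, with $k$ replaced by the number of colors to collect. For that problem we require the penalties to be nondecreasing in the degree and zero at leaves.

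**Earlier Work.** Without degree constraints, overlapping branches of a Steiner tree can be merged. The dynamic program of Dreyfus and Wagner [7] and Nederlof's $O^*(2^k)$-time, polynomial-space algorithm [17] both rely on this. The base $2$ is still the best known, even for unit weights, and a deterministic $2^{o(k)}N^{O(1)}$-time algorithm for that case exists if and only if $\mathsf{FPT}=\mathsf{W}[1]$ [14].

When all degrees are at most two, the problem asks for a shortest simple path through specified vertices. Björklund, Husfeldt and Taslaman [4] solved this in randomized $O^*(2^k)$ time. Their result was extended to colored paths and linkages by Fomin et al. [9] and by Eiben, Koana and Wahlström [8].

Less was known for trees. The sieve of Björklund et al. [5] for trees with few leaves is exponential in the number of vertices of the tree. For a uniform degree bound, rooted topological minor testing [13] decides feasibility, but does not minimize weight. For a fixed number of branching vertices, Watel et al. [19] minimize weight in polynomial time in acyclic digraphs, and in graphs of bounded treewidth when $k$ is also fixed. We know of no earlier fixed-parameter algorithm for the minimization problem in general undirected graphs, even for unit weights and trees of maximum degree three.

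Several of our ingredients have predecessors. Lemma 3.1 is an analogue, for square-zero variables, of Good's inversion formula [12], which Gessel [11] proved using functional digraphs. Cancellation by cycle reversal follows Björklund [3] and Wahlström [18]. The closest work is the determinant of [8] that enumerates linkages padded with short cycles, and our polynomial plays the same role for trees. Products of linear forms in square-zero variables are used as in [6, 8], and weights are handled in small space as in [16].

## 2 Preliminaries

Graphs $G=(V,E)$ are simple and undirected unless stated otherwise. We write $n=|V|$, and $\delta(v)$ for the set of edges at $v$. The set $\mathbb N$ includes $0$, vectors are compared coordinatewise, and $O^*$ hides factors polynomial in the input length.

Our randomized decision algorithms have no false positives. All our randomized algorithms succeed with probability at least $1/2$, which can be amplified by repetition.

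We study two graph problems. In both, each vertex has a *penalty function* $g_v\colon\{1,\dots,n\}\to\mathbb N\cup\{\infty\}$. The *penalty* of a tree $T$ is $\sum_{v\in V(T)}g_v(\deg_T v)$.

> **Degree-Constrained Steiner Tree**
>
> *Input:* A graph $G$, weights $w\colon E\to\mathbb N$, a set $K$ of $k\ge2$ terminals, arbitrary penalty functions, and a budget $p\in\mathbb N$.
>
> *Problem:* Find a minimum-weight tree of penalty at most $p$ that contains $K$ and has all its leaves in $K$.

> **Tree Inspection**
>
> *Input:* A graph $G$, weights $w\colon E\to\mathbb N$, a set of colors $\chi(v)$ for each vertex, a vertex $s$ with $\chi(s)=\emptyset$, an integer $t\ge1$, nondecreasing penalty functions with $g_v(1)=0$, and a budget $p\in\mathbb N$.
>
> *Problem:* Find a minimum-weight tree of penalty at most $p$ that contains $s$ and whose vertices carry at least $t$ distinct colors.

Penalties in $\{0,\infty\}$ specify permitted degrees. A penalty of $1$ for each degree $d\ge3$ counts branching vertices. The penalty $\max\{d-2,0\}$ counts the leaves, minus two.

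**Circuits with feedback.** A *circuit with feedback* is a digraph, possibly cyclic, with three kinds of nodes:

- one source for each variable in a set $X$;
- addition gates;
- multiplication gates, each with at least one input.

One gate $r$ is the output. A *tree certificate* is a subtree, with all edges directed towards its root $r$, that contains exactly one in-edge of each of its addition gates and all in-edges of each of its multiplication gates. Its leaves are variables, and their number is its *degree*. For acyclic circuits this agrees with the scalar-free notion in [1, Section 3 and Appendix A.1].

We put circuits into a normal form. After each multiplication gate, insert a new addition gate that takes over its out-edges and, if applicable, its role as the output. Then subdivide each edge entering an original addition gate by a one-input multiplication gate. This preserves acyclicity, tree certificates and their degrees.

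Let $U$ be the set of addition gates, so that $r\in U$. Each multiplication gate $\rho$ now has one out-neighbor $h(\rho)\in U$, its *head*. Its inputs are a *body* $B(\rho)\subseteq U$ and a set $X(\rho)\subseteq X$. We delete gates with $h(\rho)\in B(\rho)$, which occur in no certificate. Among gates with the same head and inputs, we keep one. The *type* of $\rho$ is the pair
$$\bigl(B(\rho)\cup\{h(\rho)\},\,X(\rho)\bigr).$$

**Definition 2.1.** A circuit in normal form is *reversible* if, whenever an edge from $u\in U$ to a multiplication gate $\rho$ lies on a directed cycle, some gate of the same type as $\rho$ has head $u$.

Acyclic circuits are reversible. Undirected hypergraphs also give reversible circuits: label each hyperedge with a set of variables, and create one gate for each choice of a head in that hyperedge.

**Polynomials.** All rings are commutative and have characteristic two. Permanents therefore equal determinants, and a linear combination of square-zero elements has square zero. We write $z^S=\prod_{u\in S}z_u$, and $[m]f$ for the coefficient of a monomial $m$ in $f$.

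Besides $X$, we use a set $A$ of *fingerprints* and two *cost variables* $\omega_1,\omega_2$. For $j\in\mathbb N^2$ put $\omega^j=\omega_1^{j_1}\omega_2^{j_2}$, and put $\omega^\infty=0$. Our coefficient ring is
$$R=\mathbb F_2[A,\omega_1,\omega_2,X]\,/\,(x^2:x\in X).$$

## 3 Sieving with Feedback

A *system* consists of a finite set $U$, a root $r\in U$, and a polynomial $F_u$ in the unknowns $z=(z_v)_{v\in U}$ for each $u\in U$. We think of it as the equations $z_u=F_u(z)$. Its *Jacobian* is $J=(\partial F_u/\partial z_v)_{u,v\in U}$, and its *certificate polynomial* is
$$Z=[z^U]\;z_r\prod_{u\in U}(z_u+F_u).\tag{3.1}$$
This coefficient is unchanged if we compute modulo the squares $z_u^2$. We first show how to sieve in $Z$, and then determine what it enumerates.

### 3.1 Evaluation

Extracting the coefficient in (3.1) directly takes time exponential in $|U|$. The following identity replaces the extraction by a fixed point and a determinant.

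**Lemma 3.1.** *Consider a system over a ring $\Lambda$. If $\zeta\in\Lambda^U$ satisfies $F_u(\zeta)=\zeta_u$ and $\zeta_u^2=0$ for all $u$, then*
$$Z=\zeta_r\det\bigl(I+J(\zeta)\bigr).$$

*Proof.* Work modulo the squares $z_u^2$, and put $\eta_u=z_u+\zeta_u$. Then $\eta_u^2=0$. Expanding around the fixed point gives
$$z_u+F_u(z)=\sum_{v\in U}\bigl(I+J(\zeta)\bigr)_{uv}\,\eta_v+(\text{terms of degree at least }2\text{ in }\eta).$$
The only monomial in $\eta$ of degree at least $|U|$ that does not vanish is $\eta^U$. Hence the product of these $|U|$ expressions is $\det(I+J(\zeta))\,\eta^U$. Finally, $z_r\eta^U=(\eta_r+\zeta_r)\eta^U=\zeta_r\eta^U$, and $[z^U]\eta^U=1$. ∎

In the example from the introduction, $F_r=x+yz_r$ and $\zeta_r=x+xy$. The lemma gives $Z=(x+xy)(1+y)=x$, so the unwanted term disappears.

The fixed point can be computed by a short iteration. Combining this with standard sieving gives the next lemma. Results marked ★ are proved in the appendix.

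**Lemma 3.2 (★).** *Let polynomials $F_u\in\mathbb F_2[A,\omega_1,\omega_2,X,z]$ of degree at most $D$ be given by an acyclic arithmetic circuit of size at most $N$, where $|U|\le N$ and $D\ge2$. Suppose that every $F_u$ vanishes at $X=z=0$, and that $J$ vanishes at $A=X=z=0$.*

*Given $k\ge1$ and $b\in\mathbb N^2$, a randomized algorithm decides whether $Z\in R$ has a monomial of degree exactly $k$ in $X$ and of degree at most $b_i$ in each $\omega_i$. It takes $2^k(ND)^{O(1)}$ time and $(N\log D)^{O(1)}$ space.*

### 3.2 Configurations

Suppose that, modulo the squares $z_u^2$, the system is written as
$$F_u=\sum_{\rho:\,h(\rho)=u}\gamma_\rho\,z^{B(\rho)}.\tag{3.2}$$
Here each *rule* $\rho$ has a head $h(\rho)\in U$, a body $B(\rho)\subseteq U$, and a coefficient $\gamma_\rho\in R$. Rules are used only in the analysis, so there may be exponentially many of them.

A *configuration* is a set $\Gamma$ of rules with distinct heads, such that the set of heads is the disjoint union of $\{r\}$ and the bodies of the rules. Put $\gamma(\Gamma)=\prod_{\rho\in\Gamma}\gamma_\rho$.

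To expand (3.1), we choose for each $u$ either $z_u$ or a rule with head $u$. The resulting monomial is $z^U$ exactly when the chosen rules form a configuration. Thus
$$Z=\sum_\Gamma\gamma(\Gamma).\tag{3.3}$$

In a configuration, each head $u\ne r$ lies in the body of exactly one rule. We call the head of that rule the *parent* of $u$. In the digraph of the parent map, the component of $r$ is a tree, and we call its rules the *root tree*. Every other component contains exactly one cycle.

We say that the rules are *reversibly typed* if each is assigned a type so that the following conditions hold.

1. Distinct rules of the same type have different heads, equal coefficients, and the same *support* $B(\rho)\cup\{h(\rho)\}$.
2. If $h(\rho)\in B(\rho)$, then $B(\rho)=\{h(\rho)\}$. Such a rule is a *loop*.
3. If $\rho$ belongs to a configuration in which $h(\rho)$ and $u\in B(\rho)$ lie on a cycle, then some rule of the same type has head $u$.

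Suppose that a configuration contains two rules of the same type, with support $S$ and heads $u\ne v$. Their bodies $S\setminus\{u\}$ and $S\setminus\{v\}$ are disjoint, so $S=\{u,v\}$. The two rules therefore form a cycle. We call a cycle *idle* if it has this form or is a loop. An idle cycle is an entire component.

**Lemma 3.3.** *Suppose that the rules are reversibly typed. Let $\mathcal G$ be a family of configurations in which membership depends only on the multiset of types. Then $\sum_{\Gamma\in\mathcal G}\gamma(\Gamma)$ is unchanged if we keep only the configurations all of whose cycles are idle.*

*Proof.* Fix an order on $U$. Given $\Gamma\in\mathcal G$ with a non-idle cycle, choose the non-idle cycle with the smallest minimum element. Write it as $u_1,\dots,u_q$, where $q\ge2$ and indices are taken modulo $q$, so that the rule $\rho_i$ with head $u_i$ has $u_{i+1}$ in its body.

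Replace each $\rho_i$ by the rule of the same type with head $u_{i+1}$. Its body is $(B(\rho_i)\setminus\{u_{i+1}\})\cup\{u_i\}$. The set of heads and the multiset union of the bodies do not change. We obtain a configuration $\Gamma'$ with the same multiset of types, so $\Gamma'\in\mathcal G$ and $\gamma(\Gamma')=\gamma(\Gamma)$.

The chosen cycle has been reversed and is still not idle. All other cycles are unchanged, and no new cycle arises. Hence the operation is an involution.

It has no fixed point. If $q\ge3$, the parent of $u_2$ changes from $u_1$ to $u_3$. If $q=2$, the type of the rule with head $u_2$ changes, because the cycle is not idle. The paired terms cancel. ∎

## 4 Finding Tree Certificates

We can now answer the question from the introduction.

**Theorem 4.1.** *There are randomized $O^*(2^k)$-time, polynomial-space algorithms that find, if one exists,*

*(a) a tree certificate of degree at most $k$ in any circuit with feedback;*

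*(b) a tree certificate of degree exactly $k$ in a reversible circuit.*

*Proof.* Use the system (3.2) whose rules are the multiplication gates, with coefficients
$$\gamma_\rho=a_\rho\prod_{x\in X(\rho)}x.$$
The fingerprints $a_\rho$ are specified below. Every multiplication gate has an input and every coefficient contains a fingerprint. Hence Lemma 3.2 applies with polynomial $N$ and $D$, and with $b=(0,0)$.

If $\gamma(\Gamma)\ne0$, then the gates of $\Gamma$ have disjoint variable sets. The root tree of $\Gamma$, together with its heads and variables, is then a tree certificate. Conversely, the multiplication gates of any tree certificate form a configuration with nonzero coefficient.

*(a)* Give each gate its own fingerprint. No cancellation then occurs in (3.3), so a certificate of degree $k'$ gives a monomial of degree $k'$ in $X$. Conversely, a monomial of degree $k'$ in $X$ comes from a configuration whose root tree has degree at most $k'$. It suffices to apply Lemma 3.2 for $k'=1,\dots,k$.

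*(b)* Give each type its own fingerprint, shared by all gates of that type. A cycle in a configuration traces a directed cycle in the circuit, so the rules are reversibly typed. By Lemma 3.3, we may restrict (3.3) to configurations whose cycles are idle.

There are no loops, so an idle cycle contributes a factor $\gamma_\rho^2$. This factor is zero unless $X(\rho)=\emptyset$. All variables of a nonzero term therefore lie in its root tree. Hence a monomial of degree $k$ in $X$ yields a certificate of degree $k$.

Conversely, let $T$ be a certificate of degree $k$. Its gates have distinct types, since two gates of one type would form a cycle. Its monomial is therefore squarefree in $A$, whereas every term with an idle cycle contains a square.

It remains to rule out cancellation against another certificate. The root $r$ lies in exactly one support of $T$. Every other head lies in exactly two: that of its own rule and that of its parent's rule. Starting at $r$, we can thus reconstruct $T$ from its set of types. Different certificates consequently have different monomials, and Lemma 3.2 decides the problem.

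*Solution recovery.* Consider each fingerprint in turn, and delete all gates carrying it if the answer remains positive. In case (b) this deletes an entire type, which preserves reversibility. If all tests are correct, the remaining fingerprints are exactly those of one certificate, which we reconstruct from $r$. There are polynomially many tests, so amplification costs only a polynomial factor. ∎

The assumption in part (b) cannot be dropped.

**Proposition 4.2 (★).** *Deciding whether a circuit with feedback has a tree certificate of degree exactly $2$ is NP-complete.*

## 5 Circuit Construction for Degree Constraints

Both graph problems will be reduced to the following one.

> **Colorful Tree**
>
> *Input:* A graph whose vertices are a *root* $s$, colored *tips*, and *inner vertices*. The root and each tip have exactly one neighbor, which is inner. Each inner vertex $v$ has costs $\kappa_v(d)\in\mathbb N^2\cup\{\infty\}$ for $2\le d\le\deg_G v$. We are also given $k\ge1$ and $b\in\mathbb N^2$.
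>
> *Problem:* Decide whether there is a tree $T$ whose leaves are $s$ and exactly $k$ tips of distinct colors, and whose cost $\kappa(T)=\sum_{v\in V(T)\text{ inner}}\kappa_v(\deg_Tv)$ is at most $b$.

We set $\kappa_v(d)=\infty$ for $d>\deg_Gv$.

### 5.1 The system

There is one unknown $z_e$ for each edge, so $U=E$. The root $r$ of the system is the edge at $s$. For $e=uv$ we put
$$F_e=F_{u,e}+F_{v,e},$$
where $F_{v,e}$ describes how a tree continues after entering $v$ through $e$.

For the root, put $F_{s,r}=0$. For a tip $v$ of color $c$, put $F_{v,e}=x_c$, where $X$ contains one variable for each color.

For an inner vertex $v$, introduce fingerprints $a_{v,e,i}$ for $e\in\delta(v)$ and $1\le i\le\deg_Gv$. Define
$$\psi_{v,i}=\sum_{e\in\delta(v)}a_{v,e,i}\,z_e,\qquad
\Phi_{v,e,d}=\sum_{i=1}^{d}a_{v,e,i}\prod_{\substack{1\le j\le d\\ j\ne i}}\psi_{v,j},$$
and
$$F_{v,e}=\omega^{\kappa_v(2)}a_{v,e,1}\,\psi_{v,1}+\sum_{d=3}^{\deg_Gv}\omega^{\kappa_v(d)}\,\Phi_{v,e,d}.\tag{5.1}$$

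Configurations use every edge at most once, but they could enter a vertex several times. The coefficients in (5.1), including the separate form for degree two, are chosen to make these terms cancel.

**Lemma 5.1.** *For every vertex $v$ and all distinct $e,f\in\delta(v)$, we have $F_{v,e}F_{v,f}=0$ modulo the squares of the unknowns.*

*Proof.* Only inner vertices have two edges. We omit the index $v$. Each $\psi_i$ has square zero, so the product of the two degree-two terms vanishes.

For $d\ge3$, every summand of $\Phi_{e,d}$ contains at least two of the factors $\psi_1,\psi_2,\psi_3$. Any two such summands share a factor. Hence $\Phi_{e,d}\Phi_{f,d'}=0$ for all $d,d'\ge3$.

Finally, $\psi_1\Phi_{f,d}=a_{f,1}\psi_1\cdots\psi_d$, and likewise for $e$. The two mixed terms for a given $d$ therefore add up to
$$\omega^{\kappa(2)}\omega^{\kappa(d)}\,(a_{e,1}a_{f,1}+a_{f,1}a_{e,1})\,\psi_1\cdots\psi_d=0.\qquad∎$$

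### 5.2 Correctness

We next express the system through rules. For an inner vertex $v$ and $S\subseteq\delta(v)$, define
$$\mu_{v,S}=\begin{cases}a_{v,e,1}\,a_{v,f,1}&\text{if }S=\{e,f\}\text{ with }e\neq f,\\[2pt] \det\,(a_{v,e,i})_{e\in S,\;1\le i\le|S|}&\text{if }|S|\ge3.\end{cases}$$
This polynomial is nonzero. Each of its monomials consists of exactly one fingerprint $a_{v,e,i}$ for each $e\in S$.

Let $d\ge3$ and let $B\subseteq\delta(v)$ have size $d-1$. By Laplace expansion, $[z^B]\Phi_{v,e,d}$ is the $d\times d$ determinant with one row for $e$ and one row for each edge of $B$. It is zero if $e\in B$, and equals $\mu_{v,B\cup\{e\}}$ otherwise. Thus $F_{v,e}$ consists of the following rules with head $e$, which we say *belong to* $v$.

| Vertex $v$ | Type | Body | Coefficient |
|---|---|---|---|
| tip of color $c$ | $(v,\{e\})$ | $\emptyset$ | $x_c$ |
| inner (loop) | $(v,\{e\})$ | $\{e\}$ | $\omega^{\kappa_v(2)}a_{v,e,1}^2$ |
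| inner | $(v,S)$ with $\{e\}\subsetneq S\subseteq\delta(v)$ | $S\setminus\{e\}$ | $\omega^{\kappa_v(\lvert S\rvert)}\mu_{v,S}$ |

Every edge of a support can serve as the head, and the coefficient does not depend on this choice. The rules are therefore reversibly typed.

**Lemma 5.2.** *An instance of Colorful Tree is a yes-instance if and only if $Z$ has a monomial of degree exactly $k$ in $X$ and of degree at most $b_i$ in each $\omega_i$.*

*Proof.* Call a configuration *simple* if at most one of its rules belongs to each vertex. Expand
$$z_r\prod_{e=uv}(z_e+F_{u,e}+F_{v,e})$$
by choosing one of the three summands for each edge. By Lemma 5.1, every choice that uses a vertex twice contributes zero. Expanding the other choices into rules shows that $Z$ is the sum of $\gamma(\Gamma)$ over the simple configurations.

Simplicity depends only on the multiset of types, so Lemma 3.3 applies. A simple configuration cannot repeat a type, so its idle cycles are loops. Hence $Z$ is the sum over the simple configurations that consist of a root tree and a set of loops.

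Consider the root tree of such a configuration. The rule with head $r$ belongs to the neighbor of $s$, because no rule belongs to $s$. If an edge $e=uv$ lies in the body of a rule belonging to $u$, then simplicity forces the rule with head $e$ to belong to $v$. All these rules belong to distinct vertices, so their heads form a tree $T$ in $G$.

If the root tree has a rule of type $(v,S)$, then $S$ is exactly the set $\delta_T(v)$ of edges of $T$ at $v$. In particular, the leaves of $T$ are $s$ and some tips. Conversely, every tree with such leaves gives exactly one root tree, by orienting it away from $s$.

The coefficient of this root tree is
$$\gamma(T)=\omega^{\kappa(T)}\prod_{v\in V(T)\text{ tip}}x_{\operatorname{color}(v)}\prod_{v\in V(T)\text{ inner}}\mu_{v,\delta_T(v)}.$$
It is nonzero exactly when $T$ has finite cost and its tips have distinct colors.

Suppose that $Z$ has a monomial as in the statement. Loops contribute no variable of $X$ and cannot lower the exponents of $\omega$. The tree $T$ of any configuration producing this monomial is therefore a solution.

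Conversely, let $T$ be a solution and take any monomial of $\gamma(T)$. It is squarefree in $A$, so no configuration with a loop produces it. Its fingerprints determine $E(T)$, because every edge has an inner endpoint. Hence no other tree produces it either, and it occurs in $Z$. ∎

**Lemma 5.3.** *Let an instance of Colorful Tree have input length $N$, and let all finite costs and both entries of $b$ be at most $M$, where $M\ge1$. It can be solved in randomized $2^k(NM)^{O(1)}$ time and $N^{O(1)}$ space.*

*Proof.* We may take $M$ to be the least such bound, so that $\log M\le N$. The formulas in Section 5.1 give an acyclic circuit of size $N^{O(1)}$ for the polynomials $F_e$, where powers of $\omega_i$ are computed by repeated squaring. Their degree is $O(n+M)$. They vanish at $X=z=0$, and every term containing an unknown also contains a fingerprint. Apply Lemmas 3.2 and 5.2. ∎

## 6 Proof of Main Theorem

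**Theorem 6.1.** *Let $N$ be the input length, with numbers written in binary, and let $M\ge1$ bound the edge weights and the budget $p$. There are randomized algorithms using $N^{O(1)}$ space that solve*

*(a) Degree-Constrained Steiner Tree in time $2^k(NM)^{O(1)}$;*

*(b) Tree Inspection in time $2^t(NM)^{O(1)}$.*

*Proof.* Replace all penalties larger than $p$ by $\infty$. We first decide whether there is a feasible tree of weight at most a given $\ell\le nM$, by constructing an instance of Colorful Tree with $b=(\ell,p)$.

In both parts, subdivide each edge $e$ by a *midpoint* $m_e$ with $\kappa_{m_e}(d)=(w(e),0)$ for every possible degree $d$. The midpoints and the original vertices are inner. Below we attach one pendant vertex to some of the original vertices. For those vertices set $\kappa_v(d)=(0,g_v(d-1))$, and for all other original vertices set $\kappa_v(d)=(0,g_v(d))$. A pair containing $\infty$ is read as $\infty$.

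*(a)* Attach a pendant vertex to each terminal. One pendant is the root, and the other $k-1$ are tips with distinct colors. We ask for a tree with $k-1$ tips.

Such a tree contains all pendants, and its midpoints have degree two. Deleting the pendants and suppressing the midpoints gives a tree in $G$ that contains $K$ and has all its leaves in $K$. This correspondence is a bijection, and the two coordinates of the cost are the weight and the penalty.

*(b)* Attach a pendant root to $s$. For each edge $e=uv$ and each color in $\chi(u)\cup\chi(v)$, attach a tip of that color to $m_e$. We ask for a tree with $t$ tips.

Let $T$ be a feasible inspection tree of weight at most $\ell$. It has an edge, since $t\ge1$ and $\chi(s)=\emptyset$. Choose $t$ of its colors. For each of them, choose a tip of that color at the midpoint of an edge of $T$. Add these tips and the root to the subdivision of $T$, and repeatedly delete inner vertices that are leaves. The penalties are nonnegative and nondecreasing, so the resulting tree has cost at most $(\ell,p)$.

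Conversely, let $T'$ solve the constructed instance. Let $T_0$ consist of the original vertices in $T'$ and the edges of $G$ both of whose halves lie in $T'$. Then $T_0$ is a tree containing $s$.

Every midpoint in $T'$ is adjacent in $T'$ to an original vertex. For each vertex $u\notin V(T_0)$ that is an endpoint of some edge $e$ with $m_e\in V(T')$, attach $u$ to $T_0$ by one such edge. Call the resulting tree $T$. It has the following properties.

- It contains both endpoints of every edge whose midpoint lies in $T'$, so it collects the $t$ colors.
- Each of its edges has its midpoint in $T'$, so its weight is at most $\ell$.
- The added vertices are leaves and have penalty zero. Every edge of $T$ at a vertex $v\in V(T_0)$ corresponds to a half-edge of $T'$ at $v$. By monotonicity, the penalty of $T$ is at most $p$.

Lemma 5.3 now decides both problems within the stated bounds. Binary search on $\ell$ finds the optimum weight or reports infeasibility.

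To recover a tree, consider the edges of $G$ in turn, and delete each edge whose removal leaves a feasible tree of optimum weight. The remaining edges form an optimal tree. We make polynomially many decision calls and amplify each of them, so that all are correct with probability at least $1/2$. ∎

Standard rounding removes the dependence on the size of the weights, while the penalty budget is still met exactly.

**Corollary 6.2.** *For nonnegative rational weights and $0<\varepsilon\le1$, a feasible solution of Degree-Constrained Steiner Tree of weight at most $1+\varepsilon$ times the optimum can be found in randomized $2^k(N(p+1)/\varepsilon)^{O(1)}$ time and polynomial space. The same holds for Tree Inspection with $t$ in place of $k$.*

*Proof.* Try every value for the largest edge weight $w_{\max}$ in an optimal tree $T^*$, and delete all heavier edges. If $w_{\max}=0$, apply Theorem 6.1 directly. Otherwise apply it to the weights $w'(e)=\lceil n\,w(e)/(\varepsilon w_{\max})\rceil$. For the correct value, the returned tree $T$ satisfies
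$$w(T)\le\frac{\varepsilon w_{\max}}{n}\,w'(T^*)\le w(T^*)+\varepsilon w_{\max}\le(1+\varepsilon)\,w(T^*).$$
Return the lightest tree found. ∎

## 7 Conclusion

Tree certificates with at most $k$ leaves can be found in randomized $O^*(2^k)$ time under arbitrary feedback. Prescribing the number of leaves is NP-hard in general, but costs no more when the cycles are reversible. Together with a construction that excludes repeated vertices, the same tools give one algorithm covering Steiner trees, shortest paths through specified vertices, and trees with degree constraints in undirected graphs.

Our results are theoretical, and we have not optimized the polynomial factors. We leave open whether the algorithms can be derandomized, and whether Tree Inspection admits the same bound for penalties that are not monotone.

## References

[1] M. Bentert, D. Coimbra Salomao, A. Crane, Y. Mizutani, F. Reidl, and B. D. Sullivan, *A space-efficient algebraic approach to robotic motion planning*, arXiv:2409.08219, 2024.

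[2] S. J. Berkowitz, *On computing the determinant in small parallel time using a small number of processors*, Information Processing Letters, 18 (1984).

[3] A. Björklund, *Determinant sums for undirected Hamiltonicity*, SIAM Journal on Computing, 43 (2014).

[4] A. Björklund, T. Husfeldt, and N. Taslaman, *Shortest cycle through specified elements*, in Proceedings of SODA, 2012.

[5] A. Björklund, V. Kamat, Ł. Kowalik, and M. Zehavi, *Spotting trees with few leaves*, arXiv:1501.00563, 2015.

[6] C. Brand, H. Dell, and T. Husfeldt, *Extensor-coding*, in Proceedings of STOC, 2018.

[7] S. E. Dreyfus and R. A. Wagner, *The Steiner problem in graphs*, Networks, 1 (1971).

[8] E. Eiben, T. Koana, and M. Wahlström, *Determinantal sieving*, in Proceedings of SODA, 2024. arXiv:2304.02091.

[9] F. V. Fomin, P. A. Golovach, T. Korhonen, K. Simonov, and G. Stamoulis, *Fixed-parameter tractability of maximum colored path and beyond*, in Proceedings of SODA, 2023.

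[10] S. Fortune, J. Hopcroft, and J. Wyllie, *The directed subgraph homeomorphism problem*, Theoretical Computer Science, 10 (1980).

[11] I. M. Gessel, *A combinatorial proof of the multivariable Lagrange inversion formula*, Journal of Combinatorial Theory, Series A, 45 (1987).

[12] I. J. Good, *Generalizations to several variables of Lagrange's expansion, with applications to stochastic processes*, Proceedings of the Cambridge Philosophical Society, 56 (1960).

[13] M. Grohe, K. Kawarabayashi, D. Marx, and P. Wollan, *Finding topological subgraphs is fixed-parameter tractable*, in Proceedings of STOC, 2011.

[14] T. Koana and S. Kumabe, *On problems exactly as hard as FPT = W[1]*, arXiv:2612.10657, 2026.

[15] I. Koutis and R. Williams, *Limits and applications of group algebras for parameterized problems*, ACM Transactions on Algorithms, 12 (2016).

[16] D. Lokshtanov and J. Nederlof, *Saving space by algebraization*, in Proceedings of STOC, 2010.

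[17] J. Nederlof, *Fast polynomial-space algorithms using inclusion-exclusion*, Algorithmica, 65 (2013).

[18] M. Wahlström, *Abusing the Tutte matrix: An algebraic instance compression for the K-set-cycle problem*, in Proceedings of STACS, 2013.

[19] D. Watel, M.-A. Weisser, C. Bentz, and D. Barth, *Steiner problems with limited number of branching nodes*, in Proceedings of SIROCCO, 2013.

## A Deferred Proofs

### A.1 Proof of Lemma 3.2

We may assume that $k\le|X|\le N$. Let $J_0$ be the Jacobian at $X=z=0$, and put $\Delta=\det(I+J_0)$. Both $Z$ and $\Delta$ have degree at most $L=ND$, so we may also assume that $b\le(L,L)$.

**The polynomial to be tested.** Write $Z=\sum_{Y\subseteq X}Z_Y\prod_{x\in Y}x$. Introduce indeterminates $\lambda_{x,i}$, and substitute
$$x\mapsto\sum_{i=1}^k\lambda_{x,i}\,y_i,\qquad\text{where }y_1^2=\dots=y_k^2=0.$$
This is well defined on $R$, because the images have square zero. The coefficient of $y_1\cdots y_k$ in the image of $Z$ is
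$$f(A,\lambda,\omega)=\sum_{|Y|=k}Z_Y\,\det(\lambda_{x,i})_{x\in Y,\;1\le i\le k}.$$
The determinants for different sets $Y$ have no monomial in common. The answer is therefore positive exactly when $f_j=[\omega^j]f$ is a nonzero polynomial for some $j\le b$.

**Random choices.** Let $q$ be the least integer with $2^q-1>L$, so that $q\ge2$. Let $\mathbb K_0$ be the field of order $2^q$, and let $\mathbb K$ be its extension of degree four. Both can be constructed by exhaustive search in time $2^{O(q)}$ and space $q^{O(1)}$.

Assign independent uniform values in $\mathbb K$ to $A$ and $\lambda$. By the Schwartz–Zippel lemma, a nonzero polynomial of degree $d$ then vanishes with probability at most $d/|\mathbb K|$.

For every fixed $\omega$, the polynomial $\Delta$ equals $1$ at $A=0$ and is therefore nonzero. In a yes-instance, also fix a nonzero $f_j$ with $j\le b$. The probability that $f_j$ vanishes, or that $\Delta$ vanishes for some $\omega\in(\mathbb K_0^\times)^2$, is at most
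$$\frac{L+k+2^{2q}L}{2^{4q}}<\frac12.$$

If $\Delta$ vanishes at one of these points, we reject. Otherwise we compute, for each $j\le b$,
$$f_j=\sum_{\omega\in(\mathbb K_0^\times)^2}f(\omega)\,\omega^{-j},\tag{A.1}$$
and accept if some value is nonzero. Formula (A.1) holds because, for $|i|\le L$, the sum $\sum_{\alpha\in\mathbb K_0^\times}\alpha^i$ is $1$ when $i=0$ and is $0$ otherwise. There are no false positives. It remains to evaluate $f$ at a point where $\Delta\ne0$.

**The fixed point.** Let $\Lambda=\mathbb K[y_1,\dots,y_k]/(y_1^2,\dots,y_k^2)$, and let $\mathfrak m$ be its ideal generated by the $y_i$. Then $\mathfrak m^{k+1}=0$, and every element of $\mathfrak m$ has square zero.

After all substitutions, put $H(z)=F(z)+J_0z$. Every monomial of $H$ is either a single $y_i$ or has degree at least two in $(y,z)$. Hence $H$ maps vectors with entries in $\mathfrak m$ to vectors with entries in $\mathfrak m$. If two such vectors agree modulo $\mathfrak m^i$, where $i\ge1$, then their images agree modulo $\mathfrak m^{i+1}$.

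Define
$$\zeta^{(0)}=0,\qquad\zeta^{(i+1)}=(I+J_0)^{-1}H(\zeta^{(i)}).$$
By induction, $\zeta^{(i+1)}\equiv\zeta^{(i)}\pmod{\mathfrak m^{i+1}}$. Thus $\zeta=\zeta^{(k)}$ satisfies $(I+J_0)\zeta=H(\zeta)$, which means $F(\zeta)=\zeta$. By Lemma 3.1, the image of $Z$ in $\Lambda$ is $\zeta_r\det(I+J(\zeta))$.

**Polynomial space.** We never store elements of $\Lambda$. The matrix $(I+J_0)^{-1}$ has entries in $\mathbb K$ and is computed first. The entries of $J$ have circuits of size $O(N)$ by the product rule, and determinants have division-free circuits of polynomial size [2]. We can therefore build an acyclic circuit of size $N^{O(1)}$ for a polynomial $Q\in\mathbb K[y_1,\dots,y_k]$ whose image in $\Lambda$ is $\zeta_r\det(I+J(\zeta))$.

Let $\mathbf 1_S$ denote the indicator vector of $S$, and let $\theta$ be a new variable. Then
$$f=[y_1\cdots y_k]\,Q=\sum_{S\subseteq\{1,\dots,k\}}[\theta^k]\,Q(\theta\mathbf 1_S).$$
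Indeed, a monomial of degree $k$ involving $i$ distinct variables is counted $2^{k-i}$ times. Each summand is obtained by evaluating the circuit over $\mathbb K[\theta]/(\theta^{k+1})$.

One evaluation of $f$ thus takes $2^kN^{O(1)}$ field operations and stores $N^{O(1)}$ field elements of $O(\log L)$ bits each. The sums (A.1) require $L^{O(1)}$ evaluations in total, which we perform one at a time. This gives the stated time and space bounds. ∎

### A.2 Proof of Proposition 4.2

A certificate can be checked in polynomial time, so the problem is in NP. For hardness we use the following NP-complete problem [10]: given a digraph with distinct vertices $s_1,t_1,s_2,t_2$, decide whether it has vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$.

Make every vertex an addition gate and keep all arcs. Add a variable $x_1$ with an edge to $s_1$. Add a variable $x_2$ and a multiplication gate $\rho$ with inputs $t_1$ and $x_2$, and with an edge to $s_2$. The output is $t_2$.

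A certificate of degree two contains $x_2$, and hence contains $\rho$. Each of its other gates has exactly one in-edge in the certificate. It therefore consists of the edge $x_2\rho$ and a simple directed path
$$x_1,\;s_1,\dots,t_1,\;\rho,\;s_2,\dots,t_2.$$
Conversely, every such path gives a certificate of degree two. Such a path exists exactly when the two disjoint paths do. ∎
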